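# Fast attention at constant width: exact matches are not enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yu, Sanford, Andoni and Hsu introduced Approximate Nearest Neighbor Attention (ANNA) and showed that it solves the $k$-hop induction heads task with depth $O(\log k)$ and width $N^\varepsilon$. Their constructions use only a special case, Exact-Match Attention (EMA). We show that the width can be reduced to a constant, and that exact matches cannot achieve this. (1) With the hashing implementation of ANNA, constant width and depth $\log_2 k+O(1)$ suffice. (2) No EMA-transformer of constant width and depth solves induction heads, or even a retrieval task that one softmax head solves. The lower bound is unconditional and holds for unmasked attention with arbitrary element-wise functions. At constant width it gives depth $\Omega(\alpha(N))$, where $\alpha$ is the inverse Ackermann function. For prefix sums, this bound is tight.

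## 1 Introduction

Many efficient attention mechanisms replace the comparison of all pairs of tokens by table lookups. Liu et al. (2025) gave this approach a theoretical basis. They defined ANNA, implemented it in sub-quadratic time with locality-sensitive hashing (LSH), and proved that it simulates Massively Parallel Computation (MPC). In all of their constructions, a query attends only to keys that equal it.

These simulations have width polynomial in the context length $N$, where width is the number of heads times the embedding dimension. At that width, it matters little whether matching is exact or approximate. We study constant width, and prove that exact matching is then strictly weaker than both hashing and softmax attention, even when it is given any constant number of extra layers.

### 1.1 Induction heads and width

Two constructions for the $k$-hop induction heads task form our starting point.

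1. A causally masked softmax transformer solves it with constant width and $\lfloor\log_2k\rfloor+2$ layers (Sanford et al., 2024a).
2. An unmasked ANNA-transformer solves it with width $N^\varepsilon$ and $O(\log k)$ layers, for any constant $\varepsilon>0$ (Liu et al., 2025, Theorems 5.4 and 5.6).

The gap in width is already present for $k=1$. The usual communication arguments do not explain it, because one EMA head can move $\Theta(N)$ words across any balanced cut, along routes that depend on the input. How far can the width be reduced, and can exact matches take us there?

### 1.2 Our contributions

Our main result is that exact matches do not suffice at constant size.

**Theorem 1.1** (Informal version of Corollaries 3.4 and 3.5). *An EMA-transformer of constant width needs $\Omega(\alpha(N))$ layers to solve induction heads. The same holds for prefix sums, and for a task that one unmasked softmax head of dimension 3 solves. The bound also holds under a mechanism that satisfies the definition of ANNA, for every constant approximation factor $c>1$.*

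The LSH implementation does more than the definition of ANNA promises. Its weights decay linearly at small distances, which lets a query distinguish keys on its left from keys on its right. This removes the dependence of the width on $N$.

**Theorem 1.2** (Informal version of Theorem 4.1). *With the LSH implementation and a standard Euclidean hash family, an ANNA-transformer of constant width and depth $\log_2k+O(1)$ solves $k$-hop. With high probability over the hash functions, it is correct on all inputs simultaneously.*

The function $\alpha$ grows very slowly, but it is the right answer for one of our tasks.

**Theorem 1.3** (Informal version of Corollary 3.4 and Theorem 4.2). *The optimal depth of constant-width EMA-transformers for prefix sums is $\Theta(\alpha(N))$. For induction heads, three EMA layers of width $O(\log N)$ suffice.*

### 1.3 Other related works

Unconditional lower bounds are known for one attention layer (Sanford et al., 2024b), for causally masked transformers (Chen et al., 2024), and for low-rank and sliding-window attention (Sanford et al., 2024a). Each relies on a communication bottleneck that multi-layer unmasked EMA lacks. The depth lower bounds of Liu et al. (2025) assume an MPC conjecture. We know of no earlier unconditional lower bound for EMA that holds at every constant depth.

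Brösamle (2026) studies heads that return the *latest* exact match. Our result shows that a constant-size EMA-transformer cannot simulate one such head. Wolfson and Wagner (2026) apply LSH to positions in order to approximate linear attention biases. We also hash positions, and recover their order exactly.

The closest earlier result is the $\Omega(\alpha(N))$ bound of Chaudhuri and Radhakrishnan (1993) for linking each 1 in a bit string to the preceding 1 on a concurrent-write PRAM. Their model does not add up concurrent writes, as attention does. A sum depends on every writer, so it cannot be fixed by setting a few inputs. For PRAMs that do add, Eisenstat (2007) gave an $O(\log^*N)$-time prefix sum algorithm.

Our proof borrows three classical ideas. The search for a sparsely populated range of degrees comes from lower bounds for circuits with fixed wiring (Dolev et al., 1983; Pudlák, 1994). Passing to an independent set in each round comes from Valiant (1975). Choosing a scale in each round resembles round elimination for predecessor search (Miltersen et al., 1998). The new ingredient is a way of recombining inputs that handles sums and input-dependent wiring together.

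## 2 Preliminaries

### 2.1 Attention mechanisms and transformers

We use the model of Sanford et al. (2024a) and Liu et al. (2025). A transformer has $L$ layers, $H$ heads per layer and embedding dimension $m$. Queries, keys, values and outputs are arbitrary functions of a token's position and state. A token keeps its state through a residual connection. Attention is unmasked.

Numbers are fixed-point with $O(\log N)$ bits, and the output of each head is rounded to this precision. "Constant" means independent of $N$. A transformer *solves* a task if it is correct on every input. Logarithms are base 2.

**Definition 2.1** (Liu et al., 2025). Each of the following heads returns, for a query $q$, a weighted average of the values. It returns zero if no key is retrieved.

- An *EMA* head gives equal weight to the keys that equal $q$.
- An *ANNA* mechanism with parameters $r,c,\ell$ is any rule with two properties, up to a stated failure probability. Keys farther than $cr$ from $q$ get weight zero. Keys within $r$ get weight at least $1/((n_q-1)\ell+1)$, where $n_q$ is the number of keys within $cr$.
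- The *LSH implementation* (their Algorithm 1) samples $\ell$ tables, each indexed by $z$ independent hash functions. The weight of a key is proportional to the number of tables in which it collides with $q$.

For a hash family of quality $\rho<1/3$, Liu et al. take $z=\Theta(\log N)$ and $\ell=\Theta(N^{3\rho}\log N)$.

### 2.2 Tasks

**Definition 2.2.** For an input $x\in[N]^N$, define the following outputs at position $i$.

- *Prev:* the largest $j<i$ with $x_j=x_i$, or $0$ if there is none.
- *$k$-hop:* the symbol $x_{\sigma^k(i)}$. Here $\sigma(i)=\mathrm{Prev}_i+1$ if $\mathrm{Prev}_i>0$ and $\sigma(i)=0$ otherwise, with $\sigma(0)=0$ and $x_0=\bot$. *Induction heads* is the case $k=1$.
- *Closest:* for odd $i$, the even $j$ with $x_j=x_i$ that is nearest to $i$, or $0$ if there is none. Ties go to the smaller $j$.
- *PrefixSum:* $x_1+\dots+x_i$.

Up to division by $i$, PrefixSum is the output of one causally masked head with uniform weights.

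### 2.3 The Ackermann function

Let $A_0(y)=2^y$. For $j\ge1$, let $A_j(0)=2$ and $A_j(y+1)=A_{j-1}(A_j(y))$. Define $\alpha(N)=\min\{j:A_j(2)\ge N\}$.

The value $A_j(y)$ is nondecreasing in both arguments and at least $2^y$. Writing $f^{(u)}$ for the $u$-fold iterate of $f$, the recursion gives
$$A_{j-1}^{(u)}(y)\le A_j(u+y),\qquad A_{j+1}(2)=A_j(A_j(2)).\tag{1}$$

## 3 Limits of exact-match attention

We first abstract EMA as a communication model (Section 3.1). We then state the lower bound (Section 3.2) and its consequences for ANNA and softmax attention (Section 3.3).

### 3.1 Sum protocols can simulate EMA-transformers

**Definition 3.1** (Sum protocol). A *$(T,D)$-protocol* on $[N]^N$ has at most $DN$ processors. Each is attached to at most one position $i$, in which case it initially knows $x_i$.

In each of $T$ rounds, every processor writes one value to one cell and chooses one cell to read. These choices are arbitrary functions of its identity and its *state*, meaning everything it has learned. It then learns the sum of the values written to the cell it reads.

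Different rounds use different cells, and there are fewer than $N^D$ cells in all. Values lie in an abelian group of size at most $N^D$. The output at $i$ is produced by a designated processor attached to $i$.

**Lemma 3.2.** *Consider an EMA-transformer with $L\le N$ layers and at most $4N$ tokens, each depending on at most one $x_i$. It can be simulated by a $(2L,O(mH))$-protocol.*

*Proof.* Give each token $H$ processors, all of which know its state. In the first round of a layer, the processor for head $h$ writes $(\text{value},1)$ to the cell $(h,\text{key})$ and reads the cell $(h,\text{query})$. The resulting sum and count determine the output of the head.

In the second round, it writes this result into the $h$-th block of a vector, in a cell private to the token, and reads that cell. All values are vectors of $(m+1)H$ integers modulo $N^{O(1)}$. ∎

The same proof applies to any head in which a token writes to at most $J$ buckets and reads at most $J$ buckets, with $D=O(mHJ)$. Only buckets that can receive a key need names, and $O(m\log N+\log J)$ bits suffice for these.

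### 3.2 Constant-size EMA-transformers cannot solve induction heads

**Theorem 3.3** (Lower bound for sum protocols). *Let $N$ be a power of two. If a $(T,D)$-protocol solves Prev, Closest or PrefixSum on $[N]^N$, then*
$$N<A_{2T+1}(2^{12}DT).$$

The full proof is in Appendix A.

*Proof sketch.* We maintain a large set of inputs on which certain "live" positions do not communicate, except through a few cells whose contents can be fixed. The live positions form clusters. The members of a cluster hold the same symbol and lie close together.

To survive another round, we recombine these inputs so that clusters of very different sizes are nested at many scales. A processor accesses only two cells per round. Hence, at some scale, few positions access a cell whose number of users is comparable to the cluster size. Cells with many more users are rare, and fixing them costs less than the entropy of the cluster locations. Communication through cells with far fewer users is removed by thinning the clusters.

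After the last round, the members of a cluster have still not communicated, although their outputs must depend on one another. ∎

**Corollary 3.4.** *If an EMA-transformer solves induction heads, Closest or PrefixSum at context length $N$, then*
$$N\le A_{4L+1}\big(O(mHL)\big).$$
*In particular, constant depth requires unbounded width, and constant width requires $L\ge\alpha(N)/4-O(1)$.*

*Proof.* Let $M$ be the largest power of two with $2M\le N$. We may assume $L\le M$. Given $x\in[M]^M$, run induction heads on
$$x_1,\ M+1,\ x_2,\ M+2,\ \dots,\ x_M,\ 2M,$$
padded on the right to length $N$. The output at position $2i-1$ is $M+\mathrm{Prev}_i$, or $\bot$ if $\mathrm{Prev}_i=0$. For the other two tasks, pad $x$ with the symbol $M+1$.

Now apply Lemma 3.2 and Theorem 3.3, using $N<4M$. For constant width and large $L$, the argument $O(mHL)$ is at most $A_{4L+1}(2)$, so (1) gives $N\le A_{4L+2}(2)$. ∎

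### 3.3 Consequences for ANNA and softmax attention

No constant-size construction can rely on the ANNA guarantee alone.

**Corollary 3.5.** *Fix $c>1$. For every $r\ge0$ and $\ell\ge1$, there is a deterministic ANNA mechanism under which constant-width transformers need $\Omega(\alpha(N))$ layers for the tasks of Corollary 3.4. The same bound holds for the LSH implementation with $O(1)$ tables, for every fixed choice of hash functions.*

*Proof.* For $r=0$, use EMA. Otherwise, partition $\mathbb R^m$ into cubes of diameter $(c-1)r$. Average uniformly over the keys in the cubes that meet the ball of radius $r$ around $q$. These keys include all keys within $r$ and none beyond $cr$, and each has weight at least $1/n_q$. A query reads a number of cubes bounded in terms of $m$ and $c$. The remark after Lemma 3.2 therefore applies with $J=O(1)$. It also applies to $O(1)$ hash tables. ∎

Together with Corollary 3.4, the next proposition separates EMA from softmax attention without using masks.

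**Proposition 3.6.** *One unmasked softmax head of dimension 3 solves Closest.*

*Proof.* Give the pair $(i,j)$ the score $-\beta s_{ij}$, where
$$s_{ij}=16N^2\big((x_i-x_j)^2+\mathbb 1\{j\text{ odd}\}\big)+(4i-4j-1)^2 .$$
Up to a term depending only on $i$, this is the inner product of $(x_i,i,1)$ with a function of $(x_j,j)$.

For fixed $i$, the integers $s_{ij}$ are distinct modulo $16N^2$. Their unique minimizer is the required position whenever one exists. With values $(x_j,j)$ and $\beta=\Theta(\log N)$, rounding the output recovers the minimizer and its symbol. The token then checks whether it is a valid match. ∎

## 4 Narrow transformers for reasoning tasks

### 4.1 ANNA-transformers solve $k$-hop with constant width

Call a hash family *regular* if two points at distance $\Delta$ on the first coordinate axis collide with a probability $\pi(\Delta)$ that satisfies, for some constant $\kappa>0$,
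$$\pi(\Delta)=1-\kappa\Delta+O(\Delta^2)\ \text{ as }\Delta\to0,\qquad \pi(\Delta)\to0\ \text{ as }\Delta\to\infty .$$

The family of Datar et al. (2004) maps $y$ to $\lfloor\langle g,y\rangle+u\rfloor$, with $g$ standard Gaussian and $u$ uniform in $[0,1]$. It is regular, since $\pi(\Delta)=\mathbb E\max\{0,1-\Delta|g_1|\}$. Its quality tends to $1/c$ as $r\to0$, so it satisfies $\rho<1/3$ when $c>3$ and $r$ is small.

**Theorem 4.1** (LSH solves $k$-hop). *Fix $\gamma\in(0,1]$ and a regular hash family. Use the LSH implementation with $z=\Theta(\log N)$ and $N^\gamma\le\ell\le N^{O(1)}$. For all large $N$ and every $k$, there is a transformer with $H=4$, $m=O(1)$ and $L=\log k+O(1/\gamma)$ that solves $k$-hop with probability at least $1-1/N$ over the hash functions.*

The proof, in Appendix B, writes positions in base $N^{\Theta(\gamma)}$ and handles one digit at a time. The difference between the outputs for two adjacent queries gives a unique name to each gap between occupied digits. The tokens on the two sides of a gap then meet by an exact match on that name.

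Since one choice of hash functions works for all inputs, the separation from EMA is not due to randomness.

### 4.2 EMA-transformers for prefix sums and induction heads

**Theorem 4.2.** *(a) An EMA-transformer of constant width and depth $O(\alpha(N))$ solves PrefixSum. (b) A three-layer EMA-transformer of width $O(\log N)$ solves induction heads.*

Part (a) matches Corollary 3.4. It uses the recursion for prefix computations of Yao (1982) and Chandra et al. (1985). Both parts are proved in Appendix C.

## 5 Conclusion and future work

The width of ANNA-transformers for $k$-hop can be lowered from $N^\varepsilon$ to a constant. Doing so requires properties of the LSH weights that follow neither from exact matching nor from the definition of ANNA.

Two gaps remain. For induction heads at constant depth, we show only that the EMA width is unbounded and at most $O(\log N)$. Also, our lower bound concerns transformers that are correct on every input, as the constructions of Liu et al. are. We do not know whether it extends to randomized transformers that may err on each input with small probability.

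## A Proof of Theorem 3.3

Fix a $(T,D)$-protocol and write $\Lambda=N\log N$. Its correctness is used only in Section A.4.

### A.1 Isolated inputs can be mixed

Fix an input $x$, a set $S\subseteq[N]$ of *live* positions, and a set $\Pi$ of *public* cells. We track the influence of live positions as follows.

- Initially, each $i\in S$ *owns* the processors attached to it. All other processors are unowned.
- A live position *touches* a cell of round $t$ if a processor that it owns before that round reads or writes the cell.
- A round is *clean* if none of its cells outside $\Pi$ is touched by two live positions.
- After a clean round, an unowned processor becomes owned by $i$ if it read a cell outside $\Pi$ to which a processor owned by $i$ wrote. No other ownership changes.

We call $x$ *$(S,\Pi,t)$-isolated* if rounds $1,\dots,t$ are clean.

If $x$ is $(S,\Pi,t)$-isolated and $S'\subseteq S$, then $x$ is $(S',\Pi,t)$-isolated, and each $i\in S'$ owns the same processors as before. This follows by induction on the round: by cleanness, a processor owned by a position of $S\setminus S'$ never reads a non-public cell touched by $S'$.

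**Lemma A.1** (Mixing). *Let $S_1,\dots,S_g$ partition $S$, and let $\mathcal F$ be a nonempty set of inputs that agree outside $S$. Suppose each $x\in\mathcal F$ is $(S,\Pi_x,t)$-isolated, with $|\Pi_x|\le q$. Then there is $\mathcal G\subseteq\mathcal F$, on which $\Pi_x$ is a fixed set $\Pi$, such that*
$$\log|\mathcal G|\ge\log|\mathcal F|-(g+1)qD\log N-3DTN\log(g+1)$$
*and the following holds. Take any $x^1,\dots,x^g\in\mathcal G$, and let the* hybrid *$y$ equal $x^j$ on $S_j$ and the common value outside $S$. Then $y$ is $(S,\Pi,t)$-isolated. After round $t$, each $i\in S_j$ owns the same processors, in the same states, on $y$ as on $x^j$.*

*Proof.* Give a processor the *label* $j$ if its owner is in $S_j$, and the label $0$ if it is unowned.

Assign each cell an independent uniform *zone* in $[g]$. Say that $x$ respects the zones if, for all $j$, every cell outside $\Pi_x$ touched by $S_j$ in the first $t$ rounds has zone $j$. By isolation, these requirements are consistent, and there are at most $2DTN$ of them. So some assignment of zones is respected by at least a $g^{-2DTN}$ fraction of $\mathcal F$. Fix such an assignment.

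For each input $x$ that respects it, record:

- the set $\Pi_x$, for which there are at most $N^{Dq}$ choices;
- for each cell of $\Pi_x$ in the first $t$ rounds and each $j\in[g]$, the sum written there by processors of label $j$, with at most $N^{Dqg}$ choices;
- the label of every processor after each of the first $t$ rounds, with at most $(g+1)^{DTN}$ choices.

Let $\mathcal G$ consist of the inputs with the most common record. It has the stated size.

From now on, labels are the recorded ones. We prove by induction that each round is clean on $y$ and that, after it:

- (a) a processor of label $0$ is unowned on $y$, and has the same state on $y$ and on all members of $\mathcal G$;
- (b) a processor of label $j\ge1$ has the same owner and state on $y$ as on $x^j$.

Both statements hold initially. Assume that they hold before a round, and consider a cell of that round.

Suppose the cell is public. On $y$, the processors of label $j\ge1$ act as on $x^j$, so they contribute the recorded sum. Those of label $0$ act identically on all the inputs in question. Thus the cell has the same content on $y$ and on every member of $\mathcal G$. Its readers keep their owners, so (a) and (b) hold for them.

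Suppose instead that the cell is not public, and let $j$ be its zone. A processor of label $j'\ge1$ that accesses it on $y$ also does so on $x^{j'}$, which forces $j'=j$. So on both $y$ and $x^j$, only processors of labels $0$ and $j$ access it, and they act identically on these two inputs. Hence at most one live position touches the cell on $y$. Each reader ends the round with the same owner and state as on $x^j$, which gives (b).

Finally, consider a reader of this cell whose new label is $0$. It reads the cell on every member of $\mathcal G$ and stays unowned. So on every member, only processors of label $0$ write to the cell. The content is therefore the same on all members, which gives (a). ∎

### A.2 Clustered families

For $0\le s\le\log N$, divide $[N]$ into $2^s$ equal intervals. An *$s$-box* is a pair consisting of a symbol and one of these intervals. On input $x$, position $i$ *lies in* the box with symbol $x_i$ whose interval contains $i$. For a set $U$ of positions, let $\tau_s(x,U)$ be the multiset of their $s$-boxes.

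We use two counting facts. There are at most $2^{M+N}$ multisets of size at most $N$ over a set of size $M$. For $s'\ge s$, a multiset of $b$ many $s$-boxes has at most $2^{b(s'-s)}$ refinements into $s'$-boxes.

**Definition A.2.** A *$(t,n,C)$-family* consists of a set $\mathcal F$ of inputs, a level $s$, and disjoint sets $S_1,\dots,S_n$ of positions, called *parties*, with union $S$. The positions in $S_j$ have the parity of $j$, and the following hold.

1. All members of $\mathcal F$ agree outside $S$.
2. For each $x\in\mathcal F$, the multiset $\tau_s(x,S_j)$ is the same for all $j$. We call it the *trace* of $x$. Distinct members have distinct traces.
3. $\log|\mathcal F|\ge\Lambda/(Cn)$.
4. Each $x\in\mathcal F$ is $(S,\Pi_x,t)$-isolated for some $\Pi_x$ with $|\Pi_x|\le N/n^3$.

Call $(n,C)$ *admissible* if both numbers are powers of two and
$$C\ge2^{10}DT,\qquad n\ge C^2,\qquad\log N\ge n^3 .$$
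For admissible $(n,C)$, $g\le n$ and $q=N/n^3$, the loss in Lemma A.1 is at most
$$\frac{2D\Lambda}{n^2}+3DTNn\ \le\ \frac{5DT\Lambda}{n^2}\ \le\ \frac{C\Lambda}{2n^2}\ \le\ \frac{\Lambda}{2Cn}.\tag{2}$$

A $(0,n,C)$-family exists for every admissible pair. Let $S_j$ be the positions congruent to $j$ modulo $n$, and let $s=\log(N/n)$. Take the $N^{N/n}$ inputs that are constant on each interval of level $s$.

### A.3 Surviving one more round

Let $F$ map powers of two to powers of two, with $F(y)\ge y^2$. Given $C$, set $h=C^2$ and $a_h=h$. For $e=h,\dots,1$, define
$$n'_e=F(a_e^5),\qquad n_e=a_e^3\,n'_e,\qquad a_{e-1}=n_e^3 .\tag{3}$$
Put $F^*(C)=a_0$. These numbers are powers of two, and
$$h=a_h<n_h<a_{h-1}<\dots<a_1<n_1<a_0 .$$

**Lemma A.3.** *Let $t<T$ and $n=F^*(C)$, with $(n,C)$ admissible. If a $(t,n,C)$-family exists, then so does a $(t+1,F(C'),C')$-family, for some $C'$ such that $(F(C'),C')$ is admissible.*

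*Proof.* We will take $C'=a_e^5$ for some $e\in[h]$. The new pair is then admissible, since $C'\ge C$ and $C'^2\le F(C')\le n$.

**Step 1: nest clusters at $h$ scales.** Apply Lemma A.1 to the $n$ parties, obtaining $\mathcal G$ and $\Pi$. By (2), $\log|\mathcal G|\ge\Lambda/(2Cn)$.

Let $X$ be uniform on $\mathcal G$. For $0\le e\le h$, put $s_e=\lfloor es/h\rfloor$ and $R_e=\tau_{s_e}(X,S_1)$. Then $s_e-s_{e-1}\le2(\log N)/h$. Each $R_e$ determines $R_{e-1}$, and $R_h$ determines $X$.

Write $\mathrm{Ent}$ for Shannon entropy, and let $\eta_e=\mathrm{Ent}(R_e\mid R_{e-1})$. Since $R_0$ is a multiset of symbols, $\mathrm{Ent}(R_0)\le2N$. The chain rule gives
$$\sum_{e=1}^h\eta_e\ \ge\ \frac{\Lambda}{2Cn}-2N\ \ge\ \frac{\Lambda}{3Cn}.\tag{4}$$

Set $n_0=n$. For each $e$, divide the parties into *$e$-groups* of $n_e$ consecutive parties. These partitions are nested. Give the single $0$-group a sample of $R_0$. Then, for $e=1,\dots,h$, give each $e$-group an independent sample from the law of $R_e$, conditioned on $R_{e-1}$ being the sample of its parent group.

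The sample of an $h$-group identifies a member of $\mathcal G$. Assign that member to all parties of the group, and let $Y$ be the resulting hybrid. By Lemma A.1, $Y$ is always $(S,\Pi,t)$-isolated.

Let $Z_e$ be the list of samples of the $e$-groups. They are independent given $Z_{e-1}$, and each sample with its parent is distributed as $(R_e,R_{e-1})$. Therefore
$$\mathrm{Ent}(Z_e\mid Z_{e-1})=(n/n_e)\,\eta_e.\tag{5}$$

On $Y$, every party of an $e$-group has that group's sample as its multiset of $s_e$-boxes. So the positions of the group can be divided into *$e$-clusters*, each consisting of one position from every party of the group, all in one $s_e$-box. An $e$-cluster has $n_e/2$ positions of each parity, and there are at most $N/n_e$ such clusters in all. We make this choice, and those in Step 2, by a fixed rule depending on $Y$.

**Step 2: thin the clusters.** Consider round $t+1$ on $Y$. The *load* of a cell is the number of live positions that touch it. The loads sum to at most $2DN$.

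Call a live position *$e$-bad* if it touches more than $h$ cells, or touches a cell with load in $(a_e,a_{e-1}]$. At most $2DN/h$ positions touch more than $h$ cells, and the $h$ ranges of loads are disjoint. So
$$\sum_{e=1}^h\#\{e\text{-bad positions}\}\le4DN.$$

Fix $e$. Two live positions that are not $e$-bad *conflict* if they touch a common cell of load at most $a_e$. Each conflicts with fewer than $ha_e$ others. Choose a maximal conflict-free set $I_e$ of such positions, subject to containing at most $n_e'/2$ positions of each parity from each $e$-cluster.

We have $|I_e|\le N/a_e^3$. Hence at most $hN/a_e^2\le N/h$ positions belong to $I_e$ or conflict with it.

Call an $e$-cluster *full* if it contains $n'_e$ positions of $I_e$, and let $b_e$ count the clusters that are not full. By maximality, such a cluster has a parity for which all $n_e/2$ positions are $e$-bad, belong to $I_e$, or conflict with it. Consequently,
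$$\sum_{e=1}^hn_eb_e\le2(4DN+N)\le10DN.\tag{6}$$

**Step 3: find a scale that retains entropy.** Let $V_e$ be the multiset of $s_e$-boxes of the full $e$-clusters. Note that $Z_{e-1}$ determines the multiset of $s_{e-1}$-boxes of all $e$-clusters. Given $Z_{e-1}$ and $V_e$, we can describe $Z_e$ in three steps.

1. Specify the sub-multiset of these coarse boxes that belongs to the clusters that are not full. This takes at most $N$ bits and determines $b_e$.
2. Refine that sub-multiset into $s_e$-boxes, using at most $2b_e(\log N)/h$ bits. The boxes of all $e$-clusters are now known.
3. Distribute these boxes among the $e$-groups, using at most $N\log n$ bits.

By (5), it follows that
$$\frac n{n_e}\eta_e\le\mathrm{Ent}(V_e)+\frac{2\log N}{h}\,\mathbb E[b_e]+N\log(2n).$$
Multiply by $n_e$ and sum over $e$. Using (4), (6) and $\sum_{e\ge1}n_e\le n$, we obtain
$$\frac{\Lambda}{3C}\le\sum_{e=1}^hn_e\,\mathrm{Ent}(V_e)+\frac{20D\Lambda}{C^2}+n^2N .$$
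By admissibility, each of the last two terms is at most $\Lambda/(12C)$. We may therefore fix $e$ with
$$\mathrm{Ent}(V_e)\ge\frac{\Lambda}{6Chn_e}.\tag{7}$$

**Step 4: freeze the unselected positions.** Write $n'=n'_e$. For each possible value of $V_e$, choose one input $y$ in the support of $Y$ that produces it. The logarithm of the number of chosen inputs is at least the right side of (7).

For each chosen input, distribute the $n'$ selected positions of every full cluster among new parties $S'_1,\dots,S'_{n'}$, one to each, respecting parity. Then $\tau_{s_e}(y,S'_j)=V_e$ for all $j$. There are at most $(n'+1)^N\le2^{\Lambda/n^2}$ possible lists of new parties. Keep the inputs with the most common list, and put $S'=\bigcup_jS'_j$.

These inputs agree outside $S$ and are $(S,\Pi,t)$-isolated. Apply Lemma A.1 again, with the two parts $S'$ and $S\setminus S'$, to obtain $\mathcal G'$. Fix $y^*\in\mathcal G'$. For $y\in\mathcal G'$, let $\hat y$ equal $y$ on $S'$ and $y^*$ elsewhere. We claim that $\mathcal F'=\{\hat y:y\in\mathcal G'\}$, at level $s_e$, is the required family.

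Properties 1 and 2 hold by construction.

For property 3, by (2) the two selections together lose at most $C\Lambda/n^2$ bits. This is at most $\Lambda/(12Chn_e)$, because $n\ge n_e^3$ and $n_e\ge h^3$. Since $12Ch\le a_e^2$, inequality (7) gives
$$\log|\mathcal F'|\ \ge\ \frac{\Lambda}{12Ch\,a_e^3\,n'}\ \ge\ \frac{\Lambda}{a_e^5\,n'} .$$

For property 4, Lemma A.1 shows that $\hat y$ is $(S,\Pi,t)$-isolated, and hence $(S',\Pi,t)$-isolated. Each $i\in S'$ owns the same processors, in the same states, as on $y$. It therefore touches the same cells in round $t+1$.

The positions of $S'$ are conflict-free and not $e$-bad on $y$. So a cell touched by two of them has load greater than $a_{e-1}=n_e^3$ on $y$. There are at most $2DN/n_e^3$ such cells. Making them public makes round $t+1$ clean on $\hat y$ and does not affect earlier rounds. The number of public cells is then at most
$$N/n^3+2DN/n_e^3\le N/n'^3 .\qquad∎$$

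### A.4 Completing the proof

Let $F_0(C)=C^2$ and $F_j=F_{j-1}^*$. Let $C_0$ be the least power of two that is at least $2^{10}DT$.

Suppose that $\log N\ge F_T(C_0)^3$. Start from a $(0,F_T(C_0),C_0)$-family and apply Lemma A.3 $T$ times. This gives a $(T,n,C)$-family with $(n,C)$ admissible. By (2), applying Lemma A.1 to any partition of its live set into at most $n$ parts gives a set $\mathcal G$ with
$$\log|\mathcal G|\ge\Lambda/(2Cn)>4N.\tag{8}$$
On a hybrid of members of $\mathcal G$, the outputs in the $j$-th part are the same as on $x^j$. We show that this contradicts correctness.

**Prev and Closest.** Use the parties as the parts. Call a position *stable* if all members of $\mathcal G$ agree there. Call a box of the family's level stable if a stable position lies in it. Positions outside $S$ are stable, and there are at most $N$ stable boxes.

Suppose that on $x\in\mathcal G$, the output at $i\in S_j$ is a position $i'\notin S_j$. For any $x'\in\mathcal G$, consider the hybrid that equals $x$ on $S_j$ and $x'$ elsewhere. It has the same output at $i$, so correctness forces $x'_{i'}=x_i$. Thus $i'$ is stable.

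Now take a box in the trace of some $x\in\mathcal G$. On $x$, it contains positions of both $S_1$ and $S_2$.

- For Prev, either the box contains a position outside $S$, or two successive positions in it belong to different parties. In the second case, the earlier one is the output at the later one. In both cases the box is stable.
- For Closest, the box contains an odd position $i\in S_1$ and an even position. The output at $i$ is thus an even position with the same symbol, in the same interval or an adjacent one. It is not in $S_1$, so it is stable.

For either task, all traces are multisets over a fixed set of at most $3N$ boxes. Since traces are distinct, $|\mathcal G|\le2^{4N}$, contradicting (8).

**PrefixSum.** List $S$ as $i_1<i_2<\cdots$, and split it into two parts by the parity of the index. Take $x,x'\in\mathcal G$ and $u<|S|$. Consider the hybrid that uses $x$ on the part containing $i_{u+1}$ and $x'$ on the other part. It has the same output at $i_{u+1}$ as $x$, so
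$$x_{i_u}+x_{i_{u-2}}+\cdots=x'_{i_u}+x'_{i_{u-2}}+\cdots .$$
By induction on $u$, the inputs $x$ and $x'$ agree except possibly at the last live position. Thus $|\mathcal G|\le N$, again contradicting (8).

**The growth rate.** We have shown that $\log N<F_T(C_0)^3$. We claim that $F_j(C)\le A_{2j}(C)$ for all powers of two $C\ge2^{10}$. This is clear for $j=0$.

For $j\ge1$, let $f=A_{2j-2}$. By (3) and induction,
$$a_{e-1}\le f(a_e^5)^6\le f^{(3)}(a_e),$$
since $y^6\le2^y\le f(y)$ for $y\ge2^{10}$. Then (1) gives
$$F_j(C)\le f^{(3C^2)}(C^2)\le A_{2j-1}(4C^2)\le A_{2j-1}\big(A_{2j}(C-1)\big)=A_{2j}(C).$$
This proves the claim. Finally,
$$N<2^{F_T(C_0)^3}\le A_{2T}^{(3)}(C_0)\le A_{2T+1}(C_0+3)\le A_{2T+1}(2^{12}DT).\qquad∎$$

## B Proof of Theorem 4.1

Since $\sigma(i)\le i$, the iterates of $\sigma$ stabilize within $N$ steps, so we may assume $k\le N$. Let $B=\lfloor N^{\gamma/40}\rfloor$.

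### B.1 The hash tables

Choose a power of two $\delta$ such that $\theta:=\kappa z\delta=\Theta(B^{-9})$, and let $\Delta_0$ be a large integer constant. All keys and queries lie on the first coordinate axis, at the points
$$y_{u,d}=u\Delta_0+d\delta,\qquad u\in[N^4],\quad d\in\{-1,0,\dots,B\}.$$
We call $u$ the *tag*. These points need $O(\log N)$ bits.

**Lemma B.1.** *With probability at least $1-1/N$, the following hold in every head.*

1. *Points with different tags collide in no table.*
2. *For all $u,d,b$, the fraction of tables in which $y_{u,d}$ and $y_{u,b}$ collide is $1-\theta|d-b|+O(B^{-16})$.*

*Proof.* There are polynomially many heads, tables and pairs of points. Since $z=\Theta(\log N)$ and $\pi(\Delta)\to0$, a large enough $\Delta_0$ gives the first statement by a union bound.

For the second, the collision probability in one table is
$$\pi(\delta|d-b|)^z=1-\theta|d-b|+O(\theta^2B^2),$$
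and $\theta^2B^2=O(B^{-16})$. By Hoeffding's inequality, the observed fraction differs from this probability by more than $B^{-16}$ with probability at most $2\exp(-2\ell B^{-32})\le2\exp(-2B^8)$. A second union bound completes the proof. ∎

We condition on this event, which does not depend on the input. A head that uses only $d=0$ now performs exact matching on tags. We reserve one head, in which each token matches only itself, for overwriting the token's state.

### B.2 Naming the gaps

Let $U\subseteq\{0,\dots,B-1\}$ be nonempty, let $b$ be uniform on $U$, and let $v(b)=(b,b^2)$, with mean $\bar v$. For an integer $d$, define
$$\Psi(d)=\mathbb E\big[(v(b)-\bar v)\,\mathbb 1\{b<d\}\big].$$

**Lemma B.2.** *For $d\le d'$, we have $\Psi(d)=\Psi(d')$ if and only if $U\cap[d,d')$ is empty or all of $U$.*

*Proof.* The "if" direction is immediate. Suppose that $\Psi(d)=\Psi(d')$ and that both $U\cap[d,d')$ and its complement in $U$ are nonempty. Then $v$ has mean $\bar v$ on both sets, so every quadratic polynomial has equal means on them. But $(b-d+\frac12)(b-d'+\frac12)$ is negative on the first set and positive on the second. ∎

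Since $\Psi(0)=0$, the lemma has three consequences for $d,d'\in U$.

- $\Psi(d)=0$ exactly when $d=\min U$.
- $\Psi(d+1)=0$ exactly when $d=\max U$.
- If $d\ne\max U$ and $d'\ne\min U$, then $\Psi(d+1)=\Psi(d')$ exactly when $d'$ is the next element of $U$ after $d$.

**Lemma B.3.** *Suppose the keys with tag $u$ are the points $y_{u,b}$ for $b\in U$, once each, with values $v(b)$. For $0\le d\le B$, the outputs for the queries $y_{u,d-1}$ and $y_{u,d}$ determine $\Psi(d)$ exactly. The two queries may be made in different heads.*

*Proof.* Let $o(d)$ be the output for $y_{u,d}$. By Lemma B.1,
$$o(d)-\bar v=\frac{-\theta\,\mathbb E[(v(b)-\bar v)|d-b|]+O(B^{-14})}{1+O(B^{-8})}=-\theta\,\mathbb E[(v(b)-\bar v)|d-b|]+O(B^{-14}),$$
where we used that the main term is $O(B^{-6})$. The error term also absorbs rounding.

For integers, $|d-b|-|d-1-b|=2\cdot\mathbb 1\{b<d\}-1$. Therefore
$$\frac{o(d-1)-o(d)}{2\theta}=\Psi(d)+O(B^{-5}).$$
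Each coordinate of $\Psi(d)$ is a fraction with denominator $|U|^2\le B^2$. Distinct fractions with such denominators differ by at least $B^{-4}$. For large $N$, rounding to the nearest one recovers $\Psi(d)$. ∎

### B.3 The transformer

Write $i-1$ in base $B$, using $O(1/\gamma)$ digits. A *node* of height $j$ is a symbol together with an aligned block of $B^j$ positions. It contains the tokens in that block that hold that symbol. Its children are indexed by a digit.

We maintain the following invariant after stage $j$. Every token knows whether it is first, and whether it is last, in its node of height $j$. Every token that is not first knows its Prev. For $j=0$ this is trivial. Stage $j+1$ uses two layers.

In the first layer, the first token of each node of height $j$ emits the key $y_{u,d}$ and the value $v(d)$. Here $u$ names the parent node and $d$ is the child's digit. All other tokens emit keys with a reserved tag. Using three heads, each token queries $y_{u,d-1}$, $y_{u,d}$ and $y_{u,d+1}$ for its own $u$ and $d$. By Lemma B.3, it learns $\Psi(d)$ and $\Psi(d+1)$ for the set $U$ of nonempty children of $u$. In particular, it learns whether $d=\min U$ and whether $d=\max U$.

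The second layer uses exact matching. The last token of each child $d\ne\max U$ emits its position under the tag $(u,\Psi(d+1))$. The first token of each child $d'\ne\min U$ queries the tag $(u,\Psi(d'))$. There are fewer than $N^4$ such tags. By Lemma B.2, each query matches only the last token of the preceding nonempty child, and that token's position is its Prev.

A token is first in the parent exactly when it was first in its child and $d=\min U$. The symmetric statement holds for being last. This restores the invariant.

After $O(1/\gamma)$ stages, the tokens that are still first have $\mathrm{Prev}=0$. So every token $i$ knows $\sigma(i)$.

We finish by pointer doubling, as in Sanford et al. (2024a). Suppose token $i$ holds the pair $(\sigma^{2^j}(i),\sigma^{k\bmod2^j}(i))$. One exact match fetches the pair held at position $\sigma^{2^j}(i)$, taken to be $(0,0)$ at position $0$. The fetched pair is $(\sigma^{2^{j+1}}(i),\sigma^{2^j+(k\bmod2^j)}(i))$, from which the token forms its pair for $j+1$. After $\lfloor\log k\rfloor+1$ layers it knows $\sigma^k(i)$, and one more layer fetches the symbol there. Each token stores $O(1)$ numbers throughout. ∎

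## C Proof of Theorem 4.2

### C.1 Prefix sums

**Lemma C.1.** *If $n\le32A_j(y)$, the prefix sums of $n$ inputs are computed by a circuit of unbounded fan-in addition gates with depth at most $2j+2$ and at most $16(y+1)n$ wires. Its output gates have no outgoing wires.*

*Proof.* We use induction on $j$, and then on $y$. If $j=0$ or $y=0$, then $n\le2^{y+6}$. Compute the sum of every dyadic interval, and assemble each prefix from at most $y+7$ of them. This takes depth 2 and at most $2(y+7)n\le16(y+1)n$ wires.

Otherwise, let $w=A_j(y-1)$ and divide the inputs into blocks of length $32w$, the last possibly shorter. Compute the prefix sums within blocks by the circuits for $(j,y-1)$, using at most $16yn$ wires.

There are at most $n/(32w)\le A_j(y)=A_{j-1}(w)$ complete blocks. Sum each of them directly, using at most $n$ wires in all. Compute the prefix sums of these totals by the circuit for $(j-1,w)$, using at most $16(w+1)n/(32w)\le n$ wires. Finally, add a wire from the total of the preceding blocks into each output gate.

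The resulting circuit has at most $(16y+3)n$ wires and depth at most $2j+2$. ∎

Taking $j=\alpha(N)$ and $y=2$ gives a circuit with at most $48N$ wires. Assign at most 48 wires to each token, in addition to its own input and output.

In a layer, each wire emits its current value, keyed by the gate that it enters, and each input emits its value under its own name. A wire whose value is not yet known emits zero. Each wire queries the gate or input that it leaves, and each token queries its output gate. One head for every pair of an emitting slot and a querying slot suffices, so there are $O(1)$ heads.

The circuit is fixed, so a token knows how many keys each query matches and can convert averages into sums. Each layer evaluates one more level of the circuit. This proves part (a).

### C.2 Induction heads

Use the nodes of Section B.3 with base 2. The first layer has one head for each height. In that head, a token emits its own node as the key, with value 1, and queries the sibling node. It thereby learns which siblings of its ancestors are nonempty.

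Let $i'<i$ be successive occurrences of a symbol. Their lowest common node is the lowest node that has $i$ in its right child and a nonempty left child. It is also the lowest node that has $i'$ in its left child and a nonempty right child. Both tokens can therefore name it, and no other successive pair has the same lowest common node.

In the second layer, $i'$ emits its position under this name, and $i$ queries it. The third layer fetches $x_{i'+1}$. This proves part (b). ∎
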